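# LOCAL MAXIMIZERS OF THE CONCAVE-PENALIZED LIKELIHOOD IN CHANGE POINT PROBLEMS: HOW FLAT MAY THE PENALTY BE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how flat a concave penalty $J_n$ on successive differences may be if local maximizers of the penalized likelihood are to be trusted. The answer is governed by $\kappa_n(t)=ntJ_n'(t)$. First, for Gaussian data and general concave penalties, we find two sharp thresholds. The boundary for uniqueness of the local maximizer under a constant mean is $\kappa_n(t)=\frac14\log(nt^2)$. The boundary for excluding false jumps from all local maximizers, whatever the mean, is $\kappa_n(t)=\frac12\log(nt^2)$. Second, for Gaussian and Poisson data, we study the estimator computed by the concave-convex procedure or by local linear approximation. With the SCAD penalty it lacks the oracle property for every tuning sequence and every number of iterations. With a polynomially decaying derivative and true jumps of order $\delta_n$, it has the oracle property if and only if $(n\delta_n)^{-1}\ll J_n'(\delta_n)\ll n^{-1/2}$.

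**Key words and phrases:** Change point, concave-convex procedure, fused LASSO, local maximizer, oracle property, SCAD, sharp threshold.

## 1. Introduction

Concave penalties are used to select parameters without shrinking the large ones. The smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) and the minimax concave penalty (MCP) of C.-H. Zhang (2010) do this by becoming constant away from the origin. The price is that the penalized likelihood can have many local maximizers.

In well-conditioned problems this price is small. Kwon and Kim (2012) showed that the oracle maximum likelihood estimator (MLE) is asymptotically a local maximizer, and that it is the global one under a lower bound on the curvature. Kim and Kwon (2012) and Loh and Wainwright (2017) gave conditions for uniqueness. Fan, Xue, and Zou (2014) proved that local linear approximation, started from the LASSO, reaches the oracle estimator. The results that identify the right maximizer rest on eigenvalue or restricted curvature conditions.

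Kwon and Kim (2012, Section 5.2) also applied the SCAD penalty to a change point problem, where such conditions fail because jumps at neighboring times are almost indistinguishable. For the British coal-mining data their LASSO fit has five jumps. Their SCAD fit has one, placed at the largest of the five. This raises a question that their theory does not address: which feature of a concave penalty removes the superfluous jumps, and does the SCAD penalty have it?

We show that the relevant quantity is $\kappa_n(t)=ntJ_n'(t)$, which must be large, although a flat tail makes it zero. First, we determine with exact constants how large it must be to control every local maximizer. Second, we give a necessary and sufficient condition for the oracle property of the estimator that the usual algorithms return. The SCAD penalty fails in both respects, and the logarithmic penalty succeeds in both.

The closest earlier work concerns the fused LASSO. Harchaoui and Lévy-Leduc (2010) located the change points under assumptions on the number of fitted jumps, and Rojas and Wahlberg (2014) proved inconsistency for staircase signals. Lin et al. (2016) and T. Zhang (2019) obtained approximate recovery after a separate filtering step. Grantham, Shi, and Clarke (2026) proposed removing the extra jumps by iterated reweighting, an idea used for the logarithmic penalty by Candès, Wakin, and Boyd (2008). Selesnick, Parekh, and Bayram (2015) secured uniqueness by keeping the whole problem convex. That requires $n|J_n''|$ to be bounded, so bounded jumps are shrunk essentially as by the LASSO. Our uniqueness theorem allows $n|J_n''|$ to be of order $n$. We know of no earlier threshold for this problem, nor of a characterization of the penalties for which reweighting succeeds.

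Section 2 reviews the estimator and the algorithms. Section 3 treats all local maximizers, and Section 4 the computed one. Section 5 returns to the coal-mining data, and Section 6 concludes. Proofs are in the Appendix.

## 2. Review of Penalized Change Point Estimation

Let $y_i$, $i\le n$, be independent and either $N(\mu_i^*,1)$ or Poisson$(\mu_i^*)$. The score of one observation at mean $x$ is $(y_i-x)/V(x)$, where $V(x)=1$ or $V(x)=x$. Write $L_n$ for the log-likelihood and $\nu_b=\mu_{b+1}-\mu_b$. The penalized log-likelihood is

$$Q_n(\mu)=L_n(\mu)-n\sum_{b=1}^{n-1}J_n(|\nu_b|).$$

Throughout, $J_n$ is concave and continuously differentiable on $[0,\infty)$, with $J_n(0)=0$, $J_n'(0)=\lambda_n>0$ and $J_n'(\infty)=0$. Put

$$w(t)=nJ_n'(t),\qquad \Lambda=w(0)=n\lambda_n,\qquad \kappa_n(t)=t\,w(t).$$

The familiar penalties have the form

$$J_n(t)=\lambda_n^2\,\rho(t/\lambda_n).\tag{2.1}$$

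The SCAD penalty has $\rho'(u)=\min\{1,(a-u)_+/(a-1)\}$, the MCP has $\rho'(u)=(1-u/a)_+$, and the logarithmic penalty has $\rho'(u)=1/(1+u)$.

The concave-convex procedure (CCCP; Kim, Choi, and Oh (2008)) and local linear approximation (LLA; Zou and Li (2008)) start here from a constant vector $\hat\mu^{(0)}$. They take $\hat\mu^{(k+1)}$ to be any maximizer of

$$L_n(\mu)-\sum_b\{w_b^+(\nu_b)_++w_b^-(\nu_b)_-\}.\tag{2.2}$$

If $\hat\nu_b^{(k)}=0$, both weights equal $\Lambda$. Otherwise the weight for the sign of $\hat\nu_b^{(k)}$ is $w(|\hat\nu_b^{(k)}|)$. The weight for the opposite sign is the same for LLA, and is $2\Lambda-w(|\hat\nu_b^{(k)}|)$ for CCCP. Thus $\hat\mu^{(1)}$ is the fused LASSO. Our results hold for both algorithms.

## 3. Sharp Thresholds for All Local Maximizers

In this section the data are Gaussian, and $J_n$ need not have the form (2.1). Let $R_b=\sum_{i\le b}(\mu_i-y_i)$. Every local maximizer is *stationary*, meaning that $R_n=0$ and

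$$R_b=\mathrm{sign}(\nu_b)\,w(|\nu_b|)\ \text{ if }\nu_b\ne0,\qquad |R_b|\le\Lambda\ \text{ if }\nu_b=0.\tag{3.1}$$

The *run* of an upward jump of $\mu$ is the largest interval around it on which $\mu$ is nondecreasing. The jump is *false* if $\mu^*$ never increases on this run. Downward jumps are treated symmetrically. We study two probabilities.

- $P_n^U$ is the probability that, when $\mu^*$ is constant, the constant fit $\bar y$ is the only local maximizer.
- $P_n^F$ is the infimum over $\mu^*\in\mathbb R^n$ of the probability that no local maximizer has a false jump.

Condition **A1.** $\sqrt n\,J_n'(c/\sqrt n)\to\infty$ for every $c>0$.

For penalties of the form (2.1), this is the usual requirement $\sqrt n\lambda_n\to\infty$.

**Theorem 1.** *Suppose that* **A1** *holds, and let $(P_n,\gamma_0)$ be either $(P_n^U,1/4)$ or $(P_n^F,1/2)$.*

(a) *If, for some $\gamma>\gamma_0$ and all large $n$,*
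$$\kappa_n(t)\ge\gamma\log(nt^2)\quad\text{for all }0<t\le4\sqrt{\log n},$$
*then $P_n\to1$. The same is true with stationary points in place of local maximizers.*

(b) *If $\kappa_n(t_n)\le\gamma\log(nt_n^2)$ for some $\gamma<\gamma_0$ and some sequence $n^{-1/2}\ll t_n\ll\sqrt{\log n}$, then $P_n\to0$.*

The borderline penalty is therefore a squared logarithm, $nJ_n(t)=(\gamma_0/4)\log^2(nt^2)$. A violation at a single scale $t_n$ is enough to create false local maximizers.

**Remark 1.** For the logarithmic penalty with $\lambda_n^2=\gamma n^{-1}\log n$, the limit of $P_n$ changes from 0 to 1 at $\gamma=\gamma_0$. For the SCAD penalty and the MCP, taking $t_n=a\lambda_n$ gives $P_n\to0$ whenever $n^{-1/2}\ll\lambda_n\ll\sqrt{\log n}$.

**Remark 2.** The role of $\kappa_n$ has a deterministic explanation. By (A.3) below, a jump of size $t$ in any stationary point splits its run into two samples whose two-sample $z$-statistic is at least $2\sqrt{\kappa_n(t)}$. A large $\kappa_n$ thus makes every local maximizer pass a multiscale test of the kind used by Dümbgen and Spokoiny (2001) and Davies and Kovac (2001).

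## 4. Oracle Property of the Computed Estimator

Theorem 1 does not prevent one true jump from being fitted by several jumps of the same sign. We now determine when the algorithms avoid this. The data may be Gaussian or Poisson, and the penalty has the form (2.1).

Condition **A2.** For a fixed $q\ge1$ there are $0=\tau_0<\tau_1<\dots<\tau_{q+1}=n$ such that $\mu_i^*=\theta_j$ on $(\tau_j,\tau_{j+1}]$. Each segment has length at least $M_1n$ for a constant $M_1>0$. The jumps satisfy $|\theta_j-\theta_{j-1}|\asymp\delta_n$, where $n\delta_n^2\to\infty$.

Condition **A3.** Either the data are Gaussian and the $\theta_j$ are fixed, or all $\theta_j$ tend to a common limit $\theta$. In the Poisson case $\theta$ is positive and irrational.

**Remark 3.** Irrationality excludes lattice effects from short blocks of counts. No condition is placed on the signs of the jumps, so staircases are allowed.

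The oracle MLE consists of the sample means $\bar y_j$ of the true segments. An estimator has the *oracle property* if, with probability tending to one, it has exactly $q$ jumps, located at $\tau_j+o_p(n)$, and its fitted levels are $\bar y_j+o_p(n^{-1/2})$.

**Theorem 2.** *Suppose that* **A2** *and* **A3** *hold.*

(a) *For the SCAD penalty, there are no sequences $\lambda_n>0$ and $k_n\ge1$ for which $\hat\mu^{(k_n)}$ has the oracle property.*

(b) *If $\rho$ is eventually constant and $n^{-1/2}\ll\lambda_n\ll\delta_n$, the minimum over $k\ge1$ of the number of jumps of $\hat\mu^{(k)}$ tends to infinity in probability.*

The range in (b) is the one in which the oracle MLE is a local maximizer. The algorithms nevertheless miss it, because a flat penalty gives no reward for moving mass from one large jump to another. A slight slope repairs this.

**Theorem 3.** *Suppose that* **A2** *and* **A3** *hold, that $\rho'(u)\sim cu^{-\alpha}$ as $u\to\infty$ for some $c,\alpha>0$, and that $\sqrt{\log n/n}\ll\lambda_n\ll\delta_n$. Let $k_n\ge2$ be arbitrary.*

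(a) *The probability that $\hat\mu^{(k_n)}$ has exactly $q$ jumps tends to one if and only if $\kappa_n(\delta_n)\to\infty$. In that case, with probability tending to one, its $j$th jump is located at the largest jump of $\hat\mu^{(1)}$ between the midpoints of the two segments adjoining $\tau_j$. This location is $\tau_j+O_p(\delta_n^{-2})$.*

(b) *The estimator $\hat\mu^{(k_n)}$ has the oracle property if and only if*
$$n\delta_nJ_n'(\delta_n)\to\infty\qquad\text{and}\qquad\sqrt n\,J_n'(\delta_n)\to0.$$

The second condition in (b) is the classical bound on the bias. The first requires some bias. When both hold, one reweighting of the fused LASSO is enough, and when either fails, no number of reweightings helps.

For example, let the jumps be fixed. If $\lambda_n=n^{-\beta}$ with $0<\beta<1/2$, the oracle property holds exactly when $1/2<\beta(1+\alpha)<1$. If $\lambda_n=n^{-1/2}\log n$, it holds exactly when $\alpha\le1$, that is, when the penalty is unbounded.

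## 5. Data Example

The coal-mining series records 191 disasters in the 112 years from 1851, of which 117 occurred by the end of 1886 and 127 by the end of 1891. Kwon and Kim (2012, Table 5) report a single SCAD decrement of 2.2763 in 1887. This equals $117/36-74/76$, the unpenalized fit for that date. The fit with its change in 1892 has the smaller decrement $127/41-64/71$, hence no larger penalty, and its log-likelihood is higher by about 1.02.

The reported solution is therefore not the global maximizer. Its date is that of the largest LASSO decrement, which is the selection rule in Theorem 3(a). This agreement is only an illustration, since that theorem does not cover the SCAD penalty.

## 6. Concluding Remarks

In change point problems, the flat tail that makes the oracle MLE a local maximizer also creates false local maximizers and stops the algorithms from reaching the right one. The logarithmic penalty avoids both defects, and its bias can be asymptotically negligible.

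The constants in Theorem 1 are specific to Gaussian tails. Theorems 2 and 3 assume a fixed number of change points, and they concern the iterates (2.2) rather than the global maximizer. When $q$ grows quickly, near ties between the largest LASSO jumps will occur, and more iterations may be needed.

## Appendix

Let $\varepsilon_i=y_i-\mu_i^*$, and let $N$ be the maximum of $|\sum_{i\in I}\varepsilon_i|$ over intervals $I$. Then $N=O_p(\sqrt n)$. We write $\lambda,\delta$ for $\lambda_n,\delta_n$, and "whp" for "with probability tending to one." The letters $c,C$ denote positive constants.

### A.1. Proof of Theorem 1

Put $z_I=|I|^{-1/2}\sum_{i\in I}\varepsilon_i$.

**Lemma A.1.** *For each $\eta>0$ and $K\ge1$ there is $\Gamma=O_p(1)$ with the following properties. Any one, two or three adjacent intervals with lengths in $[l,Kl]$, for any $l$, satisfy*
$$\Big(\sum z_I^2\Big)^{1/2}\le(1+\eta)\sqrt{2\log(n/l)}+\Gamma.$$
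*Any interval containing 1 or $n$ satisfies $|z_I|\le\eta\sqrt{\log(n/|I|)}+\Gamma$.*

**Proof.** Write $\sum_{i\le b}\varepsilon_i=\sqrt n\,\mathbb B(b/n)$ for a Brownian motion $\mathbb B$. When $2^{-k}\le l/n<2^{1-k}$, round the rescaled endpoints down to multiples of $\zeta2^{-k}$, where $\zeta>0$ is small. There are $O(2^k)$ rounded configurations. By the chi-square tail bound and the Borel–Cantelli lemma, their sums of squares are at most $(2+\zeta)k\log2$ for all large $k$.

Rounding changes each length by a factor $1+O(\zeta)$. By Lévy's modulus of continuity, it changes each increment by $O(\sqrt{\zeta k2^{-k}})$ for large $k$. The finitely many remaining $k$ are absorbed in $\Gamma$. The last assertion follows from the law of the iterated logarithm at 0 and 1. ∎

**Proof of Theorem 1(a).** *Step 1: matching scales.* Fix $\xi>0$. Suppose that $0<g\le4\sqrt{\log n}$ and $0<m\le n$ satisfy

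$$\xi g\sqrt m+w(g)/\sqrt m\le2\sqrt{\log(n/m)}+\Gamma.\tag{A.1}$$

The right side is at most $(2+\Gamma)\sqrt{n/m}$. Hence **A1** forces $D=\log(ng^2)\to\infty$ in probability, uniformly over such pairs. With $r=g^2m/D$, the hypothesis on $\kappa_n$ then gives, whp,
$$\xi\sqrt r+\gamma/\sqrt r\le2\sqrt{1+\log_+(1/r)}+1.$$
So for a constant $K_0=K_0(\xi,\gamma)$,

$$K_0^{-1}\le g^2m/D\le K_0,\qquad\log(n/m)=D(1+o_p(1)).\tag{A.2}$$

*Step 2: arbitrary mean.* Let a stationary $\mu$ have an upward jump of size $g$ at $b$, with run $(b_0,b_1]$. Put $I=(b_0,b]$, $I'=(b,b_1]$ and $1/m=1/|I|+1/|I'|$. By (3.1), $R_b=w(g)$ and $R_{b_0},R_{b_1}\le0$. Thus $\bar y_I\le\mu_b-w(g)/|I|$ and $\bar y_{I'}\ge\mu_{b+1}+w(g)/|I'|$, so that

$$\sqrt m\,(\bar y_{I'}-\bar y_I)\ge g\sqrt m+w(g)/\sqrt m\ge2\sqrt{\kappa_n(g)}.\tag{A.3}$$

If the jump is false, the left side is at most $Z=\sqrt{m/|I'|}\,z_{I'}-\sqrt{m/|I|}\,z_I$. If the two lengths are within a factor $K$, apply Lemma A.1 to the pair. Otherwise one coefficient is at most $K^{-1/2}$, and we apply it to each interval separately. Taking $K$ large, we obtain
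$$Z\le(1+\eta)\sqrt{2\log(n/m)}+O_p(1)$$
for any fixed $\eta>0$, uniformly in $I$, $I'$ and $\mu^*$.

Since $m\ge1/2$, it follows that $g\le4\sqrt{\log n}$ whp, and Step 1 applies. Now (A.2) and (A.3) give $2\sqrt\gamma\le(1+\eta)\sqrt2+o_p(1)$. This is impossible if $\gamma>1/2$ and $\eta$ is small. Downward jumps are symmetric.

*Step 3: constant mean.* Take $\mu^*=0$, and let $\mu$ be stationary and not constant. By symmetry, suppose that $h=\max_i|\mu_i|$ is attained with positive sign. Let $B$ be a maximal interval on which $\mu=h$. By (3.1),
$$\sum_By_i=h|B|+\sum w(g),$$
where the last sum is over the jumps $g\le2h$ at the ends of $B$. In particular $h\le\max_iy_i\le2\sqrt{\log n}$ whp.

Step 1 applies to $(2h,|B|)$. Thus $D=\log(nh^2)\to\infty$, $|B|\asymp D/h^2$ and $\log(n/|B|)=D(1+o_p(1))$. Also $z_B^2\ge4hw(2h)\ge2\gamma D$. By the last part of Lemma A.1, $B$ contains neither 1 nor $n$. It therefore has two end jumps, and $z_B^2\ge4h\{w(g_1)+w(g_2)\}$.

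Fix a small $\xi_0>0$ and consider one end. Write the neighboring value of $\mu$ as $-\xi h$, so that $g=(1+\xi)h$. If $\xi\le\xi_0$, then $4hw(g)\ge4\gamma D/(1+\xi_0)$.

If $\xi>\xi_0$, let $I$ be the maximal interval adjoining this end on which $\mu\le-\xi h$. By (3.1), $\sum_Iy_i\le-\xi h|I|-w(g)$. Step 1 gives $|I|\asymp D/h^2$, and
$$4hw(g)+z_I^2\ge4(1+\xi)hw(g)=4\kappa_n(g)\ge4\gamma D.$$

Adding over the two ends, we find at most three adjacent intervals of comparable lengths with $\sum z_I^2\ge8\gamma D/(1+\xi_0)$. For $\gamma>1/4$ and small $\xi_0,\eta$, this contradicts Lemma A.1. Hence whp every stationary point is constant, and so equals $\bar y$. A maximizer exists because $Q_n$ is coercive. ∎

**Proof of Theorem 1(b).** Put $t=t_n$ and $D=\log(nt^2)$. Then $D\to\infty$, $D/t^2\to\infty$ and $w(t)\le D/t=o(\sqrt n)$.

Let $\mathcal S$ contain all jump positions of $\mu^*$. Suppose that $\mu$ is a local maximizer among vectors with jumps only in $\mathcal S$, and that $|\nu_b|\ge t$ on $\mathcal S$. Then $R_n=0$ and $|R_b|\le w(t)$ on $\mathcal S$. Linear interpolation gives $|R_b|\le w(t)+2N<\Lambda$ for all $b$, whp. As $Q_n+\Lambda\sum|\nu_b|$ is continuously differentiable, $\mu$ is then a local maximizer in $\mathbb R^n$. It remains to construct such a $\mu$.

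*The case $\gamma<1/4$.* Take $\mu^*=0$ and $l=\lceil D/(2t^2)\rceil$. The middle third of the sample contains $e^{D(1+o(1))}$ disjoint intervals of length $l$. One of them, $B$, has $\bar y_B\ge2t(1-o_p(1))$. Maximize $Q_n$ over vectors that rise by at least $t$ on entering $B$, fall by at least $t$ on leaving it, and have no other jumps.

Lowering an outer level is feasible. Hence each outer level of the maximizer is at most $C\{N+w(t)\}/n=o_p(t)$. If either constraint were active, the level on $B$ would be at most $t+o_p(t)$. Raising that level would then have derivative at least
$$lt(1-o_p(1))-2w(t)\ge(D/t)\{1/2-2\gamma-o_p(1)\}>0.$$
So neither constraint is active, and we have a nonconstant local maximizer.

*The case $\gamma<1/2$.* Take $l=\lceil D/t^2\rceil$, and let $\mu^*$ rise by $H$ at every multiple of $2l$. One of its $e^{D(1+o(1))}$ complete segments has halves $I,I'$, meeting at $b$, with $\bar y_I-\bar y_{I'}\ge2t(1-o_p(1))$. Maximize $Q_n$ over vectors with jumps only at $b$ and the true change points, subject to $\nu_b\le-t$.

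The penalty grows at most linearly, and the loss quadratically. We may therefore choose $H=H_n$ so large that whp the maximizer's jumps at the true change points exceed $H/2\ge t$, and that $w(H/2)\le1/n$. If $\nu_b=-t$, raise $I$ and lower $I'$, each at rate $1/2$. The derivative is at least
$$(l/2)(\bar y_I-\bar y_{I'}-t)-w(t)-1/n\ge(D/t)\{1/2-\gamma-o_p(1)\}>0.$$
So the constraint is inactive. The downward jump at $b$ is false because $\mu^*$ is nondecreasing. ∎

### A.2. Lemmas for Theorems 2 and 3

Fix a compact interval $\mathcal X$ that contains all $\theta_j$ with a fixed margin and on which $0<\underline V\le V\le\bar V$. For $A\subset\{1,\dots,n\}$, let $P(A)$ be the penalty in (2.2) evaluated at the indicator of $A$. Put
$$F_x(A)=\sum_{i\in A}(y_i-x)-V(x)P(A).$$
A *boundary* of $A$ is a jump position of its indicator, and a *component* is a maximal interval in $A$. The following level set principle is standard for total variation problems; see Chambolle (2005).

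**Lemma A.2.** *If $\hat\mu$ maximizes (2.2), then $A_x=\{i:\hat\mu_i>x\}$ maximizes $F_x$ for every $x\in\mathcal X$.*

**Proof.** The problem is concave. Optimality is equivalent to the existence of multipliers $R_b\in[-w_b^-,w_b^+]$, with $R_0=R_n=0$, satisfying two conditions. First, $R_b=w_b^+$ at upward jumps and $R_b=-w_b^-$ at downward jumps. Second, $s_i=R_{i-1}-R_i$ is a supergradient of the $i$th log-likelihood term at $\hat\mu_i$.

Thus $(y_i-x)/V(x)-s_i$ is nonnegative on $A_x$ and nonpositive off it. Summation by parts gives $\sum_As_i\le P(A)$, with equality for $A=A_x$. The claim follows. ∎

We now fix a change point $\tau=\tau_j$. Reversing time if necessary, suppose that the mean rises there from $\theta^-$ to $\theta^+=\theta^-+\Delta$. Its *window* $W=[a_0,a_1]$ joins the integer midpoints of the adjoining segments. Keep the observations in $(a_0,a_1]$, and extend them to $\mathbb Z$ by independent draws with mean $\theta^-$ on the left and $\theta^+$ on the right. Different change points then have independent sequences. Define

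$$S_l=\sum_{\tau-l<i\le\tau}(y_i-\theta^-),\qquad S_l'=\sum_{\tau<i\le\tau+l}(\theta^+-y_i),$$

$$G_x(\tau-l)=S_l-l(x-\theta^-),\qquad G_x(\tau+l)=S'_l-l(\theta^+-x).$$

Then $G_x(b)-G_x(b')=\sum_{b<i\le b'}(y_i-x)$ for $b<b'$.

For $x\in(\theta^-,\theta^+)$, the maximizer of $G_x$ is nondecreasing in $x$. It is unique except at a locally finite set of *knots*. The open intervals between knots are *gaps*, and the common maximizer on a gap is its *vertex*. The observations between consecutive vertices form a *block*, whose mean is the intervening knot.

This construction is isotonic regression at a discontinuity (Anevski and Hössjer (2002)). T. Zhang (2019) noted its connection with the fused LASSO. The next lemma uses the Poisson description of concave majorants due to Groeneboom (1983) and Abramson and Pitman (2011).

Let $M(d)=\max_{l\ge0}(S_l-ld)$, and let $T(d)$ be the smallest maximizer. Define $M',T'$ from $S'$ in the same way.

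**Lemma A.3.** *Under* **A2** *and* **A3** *the following hold.*

(i) *$S_{T(d)}$ is nonincreasing in $d>0$, $dT(d)\le S_{T(d)}$, and $ES_{T(d)}\le C/d$. The same holds for $S'$.*

(ii) *The two largest gap lengths $g_1\ge g_2$ satisfy $\Delta/(g_1-g_2)=O_p(1)$.*

(iii) *Count the gaps of length at least $\eta\Delta$ that lie at distance at least $\eta\Delta$ from $\theta^\pm$. This number tends to infinity in probability as $n\to\infty$ and then $\eta\to0$.*

(iv) *For any fixed $\eta,K>0$, each of the following two events has probability bounded away from zero for large $n$. The first is that all gaps are shorter than $\eta\Delta$. The second is that $\theta^-+[\Delta/5,4\Delta/5]$ contains two gaps of length at least $\Delta/10$ whose vertices are at least $K/\Delta^2$ from every other vertex.*

**Proof.** Put $\sigma^2=V(\theta^-)$. The first two claims in (i) follow from the definition of $T$. They give $S_{T(d)}\le2M(d/2)$. Kingman's (1962) bound $EM(d)\le\sigma^2/(2d)$ completes (i).

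The event $T(d)=l$ is the intersection of an event on the first $l$ steps with the event that $S_{l+i}-S_l\le id$ for all $i$. The paths before and after $T(d)$ are therefore independent, and $T$ has independent increments. The Sparre Andersen–Spitzer identity (Feller (1971, Chapter XII)) states that
$$Ez^{T(d)}=\exp\Big\{-\sum_{l\ge1}l^{-1}(1-z^l)\,\mathrm{pr}(S_l>ld)\Big\}.$$
We may thus represent $T(d)=\sum l\,1\{v>d\}$ and $M(d)=\sum l(v-d)_+$. The sums run over a Poisson process of lengths $l$ and slopes $v>0$ with intensity $l^{-1}\mathrm{pr}(S_l/l\in dv)$. Where $M(d)>M'(\Delta-d)$, the knots $\theta^-+d$ are exactly the points $\theta^-+v$. Where the reverse inequality holds, they are the points $\theta^+-v'$ of the independent process for $S'$.

If the means are fixed and the data Gaussian, nothing depends on $n$. The slope intensity has a positive density and infinite mass near zero, and the lengths have unbounded support given the slope. Distinct gap lengths are distinct linear forms in the observations, so they are almost surely unequal. This gives (ii) and (iii).

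If $\Delta\to0$, rescale to $x=v/\Delta$ and $s=l\Delta^2/\sigma^2$, and consider $x$ in a compact subset of $(0,\infty)$. Lengths $l\le l_0$ contribute $o(1)$ to the intensity, because $l\theta$ is not an integer in the Poisson case. For $l>l_0$, the Berry–Esseen bound replaces $S_l$ by a normal variable with total error $O(l_0^{-1/2})$. The rescaled process therefore converges to a Poisson process with intensity $s^{-1/2}\phi(x\sqrt s)\,ds\,dx$, where $\phi$ is the standard normal density. Its slope intensity is $dx/x$. By (i), slopes $x>K$ contribute $O(1/K)$ in mean to $\Delta M/\sigma^2$. Hence the rescaled $M$ and $M'$ converge jointly with the points.

In the limit, $M(x)$ is positive, strictly decreasing, and distributed as $M(1)/x$. So $M(x)-M'(1-x)$ has a unique zero $U\in(0,1)$. The rescaled knots, together with 0 and 1, converge in distribution in the Hausdorff metric. The limiting knots are $U$, the left slopes below $U$, and one minus the right slopes below $1-U$.

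The event $u<U\le u'$ depends only on left slopes above $u$ and right slopes above $1-u'$. Refining a partition of $(0,1)$ shows that, given $U$, the left slopes below $U$ and the right slopes below $1-U$ are independent Poisson processes with intensity $dx/x$. The limit thus has infinitely many gaps, with almost surely distinct lengths. This gives (ii) and (iii).

For (iv), in either case, prescribe a left point with rescaled slope above 2 and a very large length. With positive probability $M$ then dominates up to any given rescaled level below 1. Independently, prescribe the left points with slopes in $(0,1)$. For the first event, require a point in each cell of a fine partition. For the second, require exactly three points in $[0.2,0.8]$, one in each of $(0.2,0.3)$, $(0.45,0.55)$ and $(0.7,0.8)$, all with large lengths. These events have positive probability and are preserved under the convergence above. ∎

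In the next two lemmas we assume **A2**, **A3** and $n^{-1/2}\ll\lambda\ll\delta$, so that $N=o_p(\Lambda)$. For a large constant $C_1$, put $\mathcal I=(\theta^-+C_1\lambda,\theta^+-C_1\lambda)$. Call a vertex *active* if its gap meets $\mathcal I$. By Lemma A.3(i), all active vertices are within $O_p(\lambda^{-2})=o_p(n)$ of $\tau$.

**Lemma A.4.** *Whp, $\hat\mu^{(1)}$ has the following properties.*

(i) *On $W$ it takes values in $[\theta^--C_1\lambda,\theta^++C_1\lambda]$. If $x\in\mathcal I$ lies in the gap of $b$, then $A_x\cap W=\{i\in W:i>b\}$. In particular, the jump at an active vertex equals the length of its gap up to $O(\lambda)$.*

(ii) *Each jump that is not at an active vertex has size at most $2C_1\lambda$, and these sizes sum to $O(\lambda)$.*

**Proof.** Call a segment low if its mean is at most $x-C_1\lambda$. No component of $A_x$ lies wholly within low segments. Indeed, deleting it would gain at least $\underline V\Lambda-N$, or $C_1\Lambda-N$ if it is the whole sample. No component contains $M_1n/3$ points of a low segment either, since deleting them would gain at least $C_1M_1\Lambda/3-N-2\bar V\Lambda>0$.

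So $A_x$ meets a low segment only in short initial or final stretches, each continuing into a segment that is not low. The symmetric statement holds for the complement of $A_x$ and segments with mean at least $x+C_1\lambda$.

This gives the range in (i). It also shows that the fit is within $C_1\lambda$ of the truth on the outer halves of the first and last segments. For $x\in\mathcal I$, it shows that $A_x$ has a single boundary in $W$. Moving that boundary leaves $P$ unchanged, so it maximizes $G_x$. This proves (i) and the first claim in (ii).

If $A_x$ has $r$ boundaries, comparison with $\{i:\mu_i^*>x\}$ gives $V(x)\Lambda(r-q)\le N(r+q+2)$. Hence $r\le q$. Jumps away from active vertices cross only levels within $C_1\lambda$ of some $\theta_j$. Integrating over those levels proves the second claim. ∎

Consider a vertex whose gap has length $g$ and closure inside $\mathcal I$. Let $h$ be its distance to the nearest other vertex. Call the vertex *stable* if
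$$4\bar Vw(g/2)<gh.$$

**Lemma A.5.** *Fix $\eta>0$. Outside an event of probability $o(1)$, the following holds. If every change point has a stable vertex with gap length at least $\eta\delta$, then every iterate $\hat\mu^{(k)}$, $k\ge1$, has a jump at every stable vertex.*

**Proof.** *Step 1: the cheap positions.* Choose $c_0>0$ with $\rho'(c_0)\ge1/2$. Let $\mathcal P$ consist of the active vertices and the other positions where $\hat\mu^{(1)}$ jumps by more than $c_0\lambda$. By Lemma A.4(ii), the latter are bounded in number. The set $\mathcal P$ cuts the sample into *pieces*.

Blocks wholly to the left of $\tau$ have positive noise sums, and blocks wholly to the right have negative ones. The absolute noise sums of all pieces therefore total at most $CN$. Consequently, any set $A$ with $r$ boundaries outside $\mathcal P$ satisfies

$$\Big|\sum_A\varepsilon_i\Big|\le(C+2r)N.\tag{A.4}$$

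Every piece has its sample mean in the interior of $\mathcal X$. To see this, let $B$ be a maximal interval on which $\hat\mu^{(1)}$ has a constant value $z$. The multipliers show that $\sum_B(y_i-z)/V(z)\in\{0,\pm\Lambda,\pm2\Lambda\}$. So either $\bar y_B=z$, or $|B|\ge c\Lambda$ and the mean noise on $B$ is $o_p(1)$. Pieces are unions of such intervals.

We prove two statements by induction on $k$. First, all jumps of $\hat\mu^{(k)}$ outside $\mathcal P$ have size at most $c_0\lambda$. Second, each stable vertex carries a jump of at least $g/2$ in the true direction. Both hold for $k=1$. Assume them for $k$, and let $A_x$ refer to $\hat\mu^{(k+1)}$.

*Step 2: no jumps outside $\mathcal P$.* Put $A^*=\{i:\mu_i^*>x\}$, and move its boundaries to the stable vertices in the hypothesis. These lie within $O_p(\delta^{-2})$ of the change points and have weights at most $w(\eta\delta/2)=o(\Lambda)$. The resulting set has $F_x\ge\sum_i(\mu_i^*-x)_+-o_p(\Lambda)$.

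Weights outside $\mathcal P$ are at least $\Lambda/2$. If $A_x$ has $r$ boundaries there, Lemma A.2 and (A.4) give

$$r(\underline V\Lambda/2-2N)+\sum_{A_x\triangle A^*}|\mu_i^*-x|\le o_p(\Lambda),\tag{A.5}$$

uniformly in $k$ and $x\in\mathcal X$. Hence $r=0$, and $A_x$ is a union of pieces. By Step 1, it is the whole sample at the lower end of $\mathcal X$ and empty at the upper end. So $\hat\mu^{(k+1)}$ has no jump outside $\mathcal P$.

*Step 3: stable jumps persist.* Let $b$ be stable with gap $(u,v)$, and take $x\in[u+g/4,v-g/4]$. Let $b_-<b_+$ be the extreme active vertices of this change point. By (A.5), $A_x$ and $A^*$ differ at $o_p(n)$ points of $W$. So $W$ contains a last index $i_1\le b_-$ outside $A_x$ and a first index $i_2>b_+$ inside $A_x$.

Replace $A_x\cap[i_1,i_2]$ by $(b,i_2]$. This raises $P$ by at most $w(g/2)$. It removes $(i_1,b_-]$ and adds $(b_+,i_2)$. Neither change lowers $\sum_A(y_i-x)$, because $b_-$ maximizes $G_{x'}$ for some $x'<x$ and $b_+$ maximizes $G_{x''}$ for some $x''>x$. All other changes remove whole blocks with mean at most $u$, or add whole blocks with mean at least $v$.

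Unless $\hat\mu_b^{(k+1)}\le x<\hat\mu_{b+1}^{(k+1)}$, a block adjoining $b$ is among those changed. It gains at least $hg/4>\bar Vw(g/2)$, contradicting Lemma A.2. The jump at $b$ therefore covers the middle half of its gap, which completes the induction. ∎

### A.3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** For (b), fix $\eta$. Every gap counted in Lemma A.3(iii) has $w(g/2)=0$ for large $n$, so its vertex is stable. Lemma A.5 gives the result on letting $\eta\to0$.

For (a), pass to a subsequence. In view of (b), two cases remain.

*Case 1: $\Lambda=O(\sqrt n)$.* Put $l=\lfloor\tau_1/4\rfloor$. Under the oracle property, the fit is whp equal to some $z\in\mathcal X$ on $[1,2l]$. Its multipliers are bounded by $2\Lambda$, so
$$\Big|\sum_{i\le l}y_i-\sum_{l<i\le2l}y_i\Big|=V(z)\,|R_{2l}-2R_l|\le6\bar V\Lambda.$$
By the central limit theorem, this fails with probability bounded away from zero.

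*Case 2: $\lambda\ge c\delta$.* Again $N=o_p(\Lambda)$. Consider any fused LASSO solution and any $x\in\mathcal X$. A proper component of $A_x$ has $\sum(y_i-x)\ge\underline V\Lambda$, and a proper component of its complement has $\sum(x-y_i)\ge\underline V\Lambda$. It follows that, whp, the fit lies in $\mathcal X$ and its jumps cross only levels between $\min\theta_j$ and $\max\theta_j$. At those levels, all proper components have length at least $c'n$.

Suppose that the fit rises from $u$ to $v\ge u+5\eta\delta$ at $b$. For $x\in(u,v)$, moving this boundary by less than $c'n$ cannot improve $F_x$. Choose $l$ with $\sqrt n/\delta\ll l\ll n$. The average of $\mu^*$ is then at most $u+N/l$ on $(b-l,b]$, and at least $v-N/l$ on $(b,b+l]$. Thus $b$ is within $l$ of an upward change point with $\theta^-\le u+\eta\delta$ and $\theta^+\ge v-\eta\delta$.

For $x\in(u+2\eta\delta,v-2\eta\delta)$, the maximizers of $G_x$ are within $o_p(n)$ of $\tau$, so $b$ is one of them. Hence there is a gap of length at least $\eta\delta$. Downward jumps are symmetric.

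By Lemma A.3(iv) and independence, with probability bounded away from zero no change point has such a gap. All jumps of every fused LASSO solution are then smaller than $5\eta\delta$. For small $\eta$, this is below both $\lambda$ and half of every true jump. The SCAD weights remain equal to $\Lambda$, so every iterate is a fused LASSO solution, and the oracle property fails. ∎

**Proof of Theorem 3.** *Necessity in (a).* Suppose that $\kappa_n(\delta)$ is bounded along a subsequence. Then so is $\Delta w(\Delta/20)$. For large $K$, the two vertices in Lemma A.3(iv) are stable. This occurs at all $q$ change points with probability bounded away from zero. By Lemma A.5, every iterate then has at least $2q$ jumps.

*Sufficiency in (a).* Suppose that $\kappa_n(\delta)\to\infty$, and let $b_j$ be the vertex of the longest gap at $\tau_j$. By Lemmas A.3 and A.4, whp it carries the largest jump of $\hat\mu^{(1)}$ in its window. Moreover $|b_j-\tau_j|=O_p(\delta^{-2})$, and the noise sum between $b_j$ and $\tau_j$ is $O_p(1/\delta)$.

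We construct $\hat\mu^{(2)}$ and its multipliers. Let $e_j$ be the sign of the $j$th true jump, and let $\omega_j=w(|\hat\nu^{(1)}_{b_j}|)$. Then $\omega_j=O_p(w(\delta))$, and $\omega_j\ge cw(\delta)$ whp. Put $b_0=0$, $b_{q+1}=n$, $R_{b_0}=R_{b_{q+1}}=0$ and $R_{b_j}=e_j\omega_j$. On $(b_j,b_{j+1}]$, define the level $z_j$ and the remaining multipliers by

$$\sum_{b_j<i\le b_{j+1}}\frac{y_i-z_j}{V(z_j)}=R_{b_j}-R_{b_{j+1}},\qquad R_b=R_{b_j}-\sum_{b_j<i\le b}\frac{y_i-z_j}{V(z_j)}.\tag{A.6}$$

Then $z_j-\theta_j=O_p(n^{-1/2}+w(\delta)/n)=o_p(\delta)$, so the fitted jumps have the signs $e_j$. It suffices to show that, whp,

$$|R_b|<w_b:=w(|\hat\nu_b^{(1)}|)\quad\text{for every }b\notin\{b_1,\dots,b_q\}.\tag{A.7}$$

Indeed, both weights at $b$ are at least $w_b$, so the candidate is then optimal. Strictness excludes other jumps from every maximizer, and strict concavity in the $q+1$ levels gives uniqueness.

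By (A.6), $\max_b|R_b|=O_p(\sqrt n+w(\delta))=o_p(\Lambda)$. If $b$ is not an active vertex, then $w_b\ge\Lambda\rho'(2C_1)$, and (A.7) holds.

Now let $b\ne b_j$ be an active vertex at $\tau_j$. Whp its jump is at most $(g_1+g_2)/2$. Hence $w_b\ge cw(\delta)$ and
$$\omega_j/w_b\le\{(g_1+g_2)/(2g_1)\}^\alpha+o_p(1).$$
By Lemma A.3(ii), this bound stays away from one in probability. We therefore need only show that $|R_b|\le\omega_j+o_p(w_b)$, uniformly in $b$.

Suppose that $b\le\tau_j$; the other side is symmetric. Choose $d$ with $\theta^-+d$ just below the top of the part of the gap of $b$ that lies in $\mathcal I$. Then $C_1\lambda<d<\Delta$ and $b=\tau_j-T(d)$. By Lemma A.4(i), $|\hat\nu_b^{(1)}|\le3d$, so $w_b\ge w(3d)$. From (A.6),
$$|R_b|\le\omega_j+CS_{T(d)}+O_p(1/\delta)+|b-b_j|\,O_p\big(n^{-1/2}+w(\delta)/n\big).$$
We have $|b-b_j|\le T(d)+O_p(\delta^{-2})=o_p(n)$. Also $T(d)/\sqrt n\le S_{T(d)}/(C_1\sqrt n\lambda)$ and $1/\delta=o(w(\delta))$. Thus
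$$|R_b|\le\omega_j+CS_{T(d)}+o_p(w(\delta)).$$

Let $d_i=2^iC_1\lambda$, for $i\ge0$ with $d_i\le\Delta$. Lemma A.3(i) gives
$$E\sup_{C_1\lambda<d<\Delta}\frac{S_{T(d)}}{w(3d)}\le\sum_i\frac{C}{d_i\,w(6d_i)}\le\frac C{n\lambda^2}\sum_i2^{i(\alpha-1)}.$$
This is $O(\log n/(n\lambda^2))$ if $\alpha\le1$, and $O(1/\kappa_n(\delta))$ if $\alpha>1$. Both tend to zero, which proves (A.7).

For later iterates, the weights away from the $b_j$ equal $\Lambda$. Inductively, each fitted jump is within a factor two of the true one, so the weights at the $b_j$ are of order $w(\delta)$ with fixed constants. The construction (A.6) and the bound $\max_b|R_b|=o_p(\Lambda)$ then apply to all $k\ge3$ on one event. This proves (a).

*Part (b).* By (a), we may assume that $\kappa_n(\delta)\to\infty$. The sample mean over $(b_j,b_{j+1}]$ differs from $\bar y_j$ by $O_p(1/(n\delta))=o_p(n^{-1/2})$. By (A.6), $z_j$ differs from that sample mean by $O_p(w(\delta)/n)$. For $j=0$, the difference is $V(z_0)\omega_1/b_1\ge cw(\delta)/n$ whp. Hence the levels are $\bar y_j+o_p(n^{-1/2})$ if and only if $w(\delta)/\sqrt n=\sqrt nJ_n'(\delta)\to0$. ∎

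## References

Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* **20**, 651-682.

Anevski, D. and Hössjer, O. (2002). Monotone regression and density function estimation at a point of discontinuity. *J. Nonparametr. Stat.* **14**, 279-294.

Candès, E. J., Wakin, M. B. and Boyd, S. P. (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.* **14**, 877-905.

Chambolle, A. (2005). Total variation minimization and a class of binary MRF models. *EMMCVPR 2005*, 136-152.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1-65.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124-152.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

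Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**, 819-849.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. 2nd edition. Wiley, New York.

Grantham, M., Shi, X. and Clarke, B. (2026). Changepoint detection as model selection: A general framework. arXiv:2601.22481.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* **11**, 1016-1027.

Harchaoui, Z. and Lévy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty. *J. Amer. Statist. Assoc.* **105**, 1480-1493.

Kim, Y., Choi, H. and Oh, H. (2008). Smoothly clipped absolute deviation on high dimensions. *J. Amer. Statist. Assoc.* **103**, 1665-1673.

Kim, Y. and Kwon, S. (2012). Global optimality of nonconvex penalized estimators. *Biometrika* **99**, 315-325.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* **49**, 315-324.

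Kwon, S. and Kim, Y. (2012). Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions. *Statist. Sinica* **22**, 629-653.

Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* **45**, 2455-2482.

Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

Selesnick, I. W., Parekh, A. and Bayram, I. (2015). Convex 1-D total variation denoising with non-convex regularization. *IEEE Signal Process. Lett.* **22**, 141-144.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894-942.

Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914.

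Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**, 1509-1533.
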